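\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{Proof}{\par\medskip\noindent{\em Proof.} }{\hfill$\square$\par\medbreak}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\1{{\bf 1}}

\title{Selling at the ultimate maximum over long horizons in regime-switching models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the behavior as $T\to\infty$ of the optimal prediction problem
$\inf_{\tau\le T}\E[\max_{t\le T}Y_t/Y_\tau]$ for a geometric Brownian motion
modulated by an irreducible finite Markov chain, with drifts of arbitrary signs.
The value is bounded, of order $T$, or exponentially large according as the
smaller of two Perron eigenvalues is negative, zero or positive. In the last
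case we find its exact asymptotics. In that case we also show that, far from
maturity and apart from exceptional parameters, the stopping set of each regime
is empty, a half-line or a bounded interval, with monotone boundaries that
travel at an explicit speed. No such structure holds at bounded distance from
maturity: with enough regimes the stopping set can separate any two disjoint
compact sets, even under constant volatility.
\end{abstract}

\section{Introduction}
Optimal prediction of the maximum goes back to Graversen, Peskir and Shiryaev
\cite{gps}. For an asset price $(Y_t)_{t\ge0}$ with running maximum
$\hat Y_t:=\max_{r\le t}Y_r$, one of its standard forms is
\begin{equation}\label{pb}
\inf_{0\le\tau\le T}\E\big[\hat Y_T/Y_\tau\big],
\end{equation}
where $\tau$ runs over stopping times. For geometric Brownian motion with drift
$\mu$ and volatility $\sigma$, Du Toit and Peskir \cite{dp} proved that one
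should sell at once if $\mu\le0$ and hold until $T$ if $\mu\ge\sigma^2$. In
between, one sells when $\hat Y_t/Y_t$ reaches a decreasing boundary, which is
characterized by a nonlinear Volterra equation. See Shiryaev, Xu and Zhou
\cite{sxz} and \cite{dp} for the reciprocal ratio, and Mijatovi\'c, Pistorius
and Mata \cite{mpm} for spectrally negative L\'evy models with an exponentially
distributed horizon.

Liu and Privault \cite{lp1,lp2} studied \eqref{pb} in the model
\begin{equation}\label{model}
dY_t=\mu(\beta_t)Y_tdt+\sigma(\beta_t)Y_tdB_t,\qquad Y_0=1.
\end{equation}
Here $\sigma>0$, and $(\beta_t)_{t\ge0}$ is an observable Markov chain on
${\cal M}=\{1,\ldots,m\}$ with generator $Q=[q_{i,j}]$, independent of the
Brownian motion $(B_t)_{t\ge0}$. In \cite{lp1} the two trivial strategies are
recovered when $\mu\le0$, resp.\ $\mu\ge\sigma^2$, in every regime, and
monotone boundaries are obtained when all drifts are nonnegative. For drifts of
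mixed signs, \cite{lp2} gives a convergent backward induction and reports
non-monotone boundaries on numerical evidence. This leaves open what replaces
the three cases of \cite{dp} when good and bad regimes alternate, and which
shapes the stopping set can then take.

In this paper we answer these questions for long horizons. The roles of $\mu$
and $\sigma^2-\mu$ are taken by the Perron eigenvalues of
$Q+{\rm diag}(\mu)$ and $Q+{\rm diag}(\sigma^2-\mu)$. When both are positive,
the value function converges to a travelling wave and \eqref{pb} grows at an
explicit exponential rate, cf.\ Theorem~\ref{t1}. Apart from exceptional
parameters, the stopping set of each regime is then eventually an interval,
possibly empty or bounded, with monotone endpoints, cf.\ Theorem~\ref{t2}. The
other cases and the time of sale are treated in Theorem~\ref{t3}. To our
knowledge the asymptotics in Theorems~\ref{t1} and \ref{t2} are new even
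without regime switching. Theorem~\ref{t4} shows that the restriction to long
horizons is necessary, since on a bounded time interval the stopping set can
approximate any shape.

We first fix notation. Our time variable $s$ is the \emph{time remaining to
maturity}. For $a\ge1$ let $R_t:=(a\vee\hat Y_t)/Y_t$, let $\E_j$ denote
expectation given $\beta_0=j$, and set
\[
G(s,a,j):=\E_j[a\vee\hat Y_s],\qquad
V(s,a,j):=\inf_{\tau\le s}\E_j\Big[\frac{a\vee\hat Y_s}{Y_\tau}\Big]
=\inf_{\tau\le s}\E_j[G(s-\tau,R_\tau,\beta_\tau)].
\]
Stopping times refer to the filtration $({\cal F}_t)_{t\ge0}$ of $(B,\beta)$.
Let $W:=G-V\ge0$, and define the stopping sets
\[
D_j(s):=\{a\ge1\ :\ W(s,a,j)=0\}.
\]
The functions $G$ and $V$ are continuous, and
$\tau^*:=\inf\{t:R_t\in D_{\beta_t}(s-t)\}$ is optimal. The process
$V(s-t,R_t,\beta_t)$ is a submartingale, and a martingale up to $\tau^*$, cf.\
Chapter~I of \cite{ps} and Proposition~3.1 of \cite{lp1}.

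Since $Y_tG(s-t,R_t,\beta_t)=\E[a\vee\hat Y_s\mid{\cal F}_t]$ is a martingale,
$G$ solves
\begin{equation}\label{pde}
\partial_sG=\tfrac12\sigma^2a^2\partial_a^2G+\mu\,(G-a\partial_aG)+QG,
\qquad s>0,\ a>1.
\end{equation}
This parabolic system has constant coefficients in $(s,\log a)$, so that $G$ is
smooth there. The Brownian integrand of the martingale is
$\sigma Y(G-a\partial_aG)$, and the product rule gives, as in Lemma~4.3 of
\cite{lp1},
\begin{equation}\label{dynkin}
\E_j[G(s-\tau,R_\tau,\beta_\tau)]=G(s,a,j)+\E_j\int_0^\tau H(s-t,R_t,\beta_t)dt,
\qquad H:=\sigma^2a\partial_aG-\mu G,
\end{equation}
where $\partial_aG=\P_j(\hat Y_s\le a)$. Dynamic programming at the first jump
time $T_1$ of the chain then yields
\begin{equation}\label{eff}
W(s,a,j)=\sup_{\tau\le s}\E_j\Big[-\int_0^{\tau\wedge T_1}F_j(s-t,R_t)dt\Big],
\qquad F_j:=H(\cdot,j)-\sum_{i\ne j}q_{j,i}W(\cdot,i).
\end{equation}
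None of these facts requires $Q$ to be irreducible.

\section{Main results}
Unless stated otherwise, $Q$ is assumed irreducible. For $p\in\mathbb R$ let
$\Lambda(p)$ be the Perron eigenvalue of
\[
Q+{\rm diag}\big(p\mu+p(p-1)\sigma^2/2\big),
\]
with right eigenvector $h_p>0$. The following facts are classical, cf.\
Chapters~XI and XIII of \cite{asm}. The function $\Lambda$ is smooth and
strictly convex, $\Lambda(0)=0$, and $Z_t:=\log Y_t$ satisfies
$Z_t/t\to\Lambda'(0)$ a.s. The martingale
\begin{equation}\label{tilt}
\frac{d\P^p_j}{d\P_j}\Big|_{{\cal F}_t}
:=Y_t^pe^{-\Lambda(p)t}\frac{h_p(\beta_t)}{h_p(j)}
\end{equation}
defines the law $\P_j^p$ of another irreducible model of the form
\eqref{model}, in which $\Lambda$ is replaced by $\Lambda(p+\cdot)-\Lambda(p)$.

The counterpart of the condition $0<\mu<\sigma^2$ is
\begin{equation}\label{A}
c:=\Lambda(1)>0\qquad\mbox{and}\qquad\Lambda(-1)>0.
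\end{equation}
Under \eqref{A}, by convexity there is a unique $\theta\in(0,1)$ such that
\begin{equation}\label{theta}
\Lambda(-\theta)=(1-\theta)\Lambda(1)=:\gamma.
\end{equation}
By Lemma~\ref{gain} below, $\kappa(j):=\lim_{s\to\infty}e^{-cs}\E_j[\hat Y_s]$
exists, and $\kappa$ is a positive multiple of $h_1$. The wave profile is
\begin{equation}\label{U}
U(z,j):=\inf_{\tau\ {\rm bounded}}
\E_j\big[z/Y_\tau+\kappa(\beta_\tau)e^{-c\tau}\big],\qquad z\ge0.
\end{equation}
This problem involves neither a horizon nor a running maximum.

\begin{theorem}\label{t1}
Assume \eqref{A}.

\noindent$(i)$ There are $C,\delta>0$ such that for all $s\ge0$, $a\ge1$ and
$j\in{\cal M}$,
\[
\big|V(s,a,j)-e^{cs}U(ae^{-cs},j)\big|\le Ce^{-\delta s}(a+e^{cs}).
\]
$(ii)$ The limit $K_j:=\lim_{z\to0}z^{-\theta}U(z,j)$ exists in $(0,\infty)$,
and for every $a\ge1$,
\[
\lim_{T\to\infty}e^{-\gamma T}V(T,a,j)
=K_j\,\E_j^{-\theta}\big[(a\vee\hat Y_\infty)^\theta\big]<\infty.
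\]
\end{theorem}

Since $U(\cdot,j)$ is concave and $U(0+,j)=0$, the set
\[
I_j:=\{z\ :\ U(z,j)=z+\kappa(j)\}
\]
is a closed interval, possibly empty, and is bounded away from $0$. Let
\[
v(i):=\inf_{\tau\ {\rm bounded}}\E_i[1/Y_\tau],\qquad
\Delta_j:=\sigma^2(j)-\mu(j)-\sum_{i\ne j}q_{j,i}(1-v(i)).
\]
The next result describes the stopping sets exactly for all large $s$.

\begin{theorem}\label{t2}
Assume \eqref{A}. There are $s_0,\delta>0$ such that the following holds for
$s\ge s_0$.

\noindent$(i)$ If $\Delta_j>0$, which is the case for at least one $j$, then
$I_j$ is a half-line $[A_j^-,\infty)$ and $D_j(s)=[b_j^-(s),\infty)$.

\noindent$(ii)$ If $\Delta_j<0$ then $I_j$ is bounded. If it is empty, so is
$D_j(s)$. If $I_j=[A_j^-,A_j^+]$ with $A_j^-<A_j^+$, then
$D_j(s)=[b_j^-(s),b_j^+(s)]$.

\noindent$(iii)$ The boundaries in $(i)$ and $(ii)$ are locally Lipschitz and
strictly increasing in $s$, with
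\[
b_j^\pm(s)=A_j^\pm e^{cs}\big(1+O(e^{-\delta s})\big),\qquad
\frac{d}{ds}\log b_j^\pm(s)=c+O(e^{-\delta s})\quad\mbox{a.e.}
\]
$(iv)$ The cases left out are exceptional. Among the models with drifts
$\mu(\cdot)+\lambda$, $\lambda\in\mathbb R$, that satisfy \eqref{A}, at most
$2m$ have a regime in which $\Delta_j=0$ or $I_j$ is a single point.
\end{theorem}

All three shapes occur, cf.\ Section~\ref{ex}. In a regime with two boundaries
one sells after a moderate fall of the price, but not after a severe one. Two
boundaries also arise, for Brownian motion with drift and quadratic loss, in
\cite{dp0}.

The next theorem does not assume \eqref{A}. We write $x^\pm:=\max(\pm x,0)$.

\begin{theorem}\label{t3}
Fix $a\ge1$ and $j\in{\cal M}$, and let the horizon $T$ tend to infinity.

\noindent$(i)$ The optimal time of sale satisfies
\[
\frac{\tau^*}{T}\longrightarrow\frac{\Lambda(1)^+}{\Lambda(1)^++\Lambda'(0)^-}
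\qquad\mbox{in probability.}
\]
$(ii)$ If $\Lambda(1)\wedge\Lambda(-1)<0$ then $V(T,a,j)$ is bounded. If
$\Lambda(1)\wedge\Lambda(-1)=0$ then $V(T,a,j)/T$ stays between two positive
constants. If $\Lambda(-1)<0$ then all sets $D_i(s)$ are empty for large $s$.

\noindent$(iii)$ The rule
$\tau^\circ:=\inf\{t:R_t\ge e^{\Lambda(1)^+(T-t)}\}$, which does not require
observing the regime, satisfies
$\E_j[(a\vee\hat Y_T)/Y_{\tau^\circ}]\le C\,V(T,a,j)$ with $C$ independent
of $T$.
\end{theorem}

At bounded distance from maturity the situation is entirely different.

\begin{theorem}\label{t4}
Let $\sigma>0$, and let $S_0,S_1$ be disjoint compact subsets of
$(0,\infty)\times[1,\infty)$. There is an irreducible model \eqref{model} with
constant volatility $\sigma$, satisfying \eqref{A}, and a regime $j$, such that
\[
a\in D_j(s)\ \mbox{ for all }(s,a)\in S_0,\qquad
a\notin D_j(s)\ \mbox{ for all }(s,a)\in S_1.
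\]
The number of regimes depends on $S_0$ and $S_1$.
\end{theorem}

Thus the optimal decision can alternate any given number of times, both in $s$
and in $a$. In particular, Proposition~3.2 of \cite{lp1}, recalled in
\cite{lp2}, which states that $a\in D_j(s)$ implies $[a,\infty)\subset D_j(s)$,
does not hold for general drifts. We make no use of it.

The change of measure in Section~\ref{s3} is in the spirit of Beibel and Lerche
\cite{bl}. The idea of bounding the slope of a boundary by using one optimal
stopping time at nearby starting points is found in De Angelis and Stabile
\cite{ds}. In our setting the monotonicity in $a$ which that approach needs can
fail, and we recover it near each boundary from the fact that the cost in
\eqref{U} is affine in $z$.

Sections~\ref{s3} to \ref{s6} contain the proofs, and Section~\ref{ex} contains
examples. The positive constants $C,\delta,\eta$ may change from line to line.
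They depend only on the model and on quantities declared fixed.

\section{Proof of Theorem~\ref{t1}}\label{s3}
We need three lemmas. Let $O_t:=\max_{r\le t}Z_r-\min_{r\le t}Z_r$.

\begin{lemma}\label{mom}
For fixed $p>0$ and all $t\ge0$ we have
\[
\E_j[e^{pO_t}]\le Ce^{Ct},\quad
\E_j[\hat Y_t^p]\le C\sum_{0\le n\le t}e^{\Lambda(p)n},\quad
\E_j[R_t^p]\le Ca^pe^{\Lambda(-p)t}+C\sum_{0\le n\le t}e^{\Lambda(-p)n}.
\]
\end{lemma}
\begin{Proof}
As $\mu$ and $\sigma$ are bounded, $O_1$ has all exponential moments. The first
bound follows by subadditivity and the Markov property. By \eqref{tilt} we have
$\E_j[Y_t^{\pm p}]\le Ce^{\Lambda(\pm p)t}$. The other bounds follow from the
Markov property and the inequalities
\[
\hat Y_t^p\le\sum_{0\le n\le t}Y_n^p\max_{n\le r\le n+1}\frac{Y_r^p}{Y_n^p},
\qquad
R_t^p\le\frac{a^p}{Y_t^p}+\sum_{0\le n\le t}\frac{Y_{t-n}^p}{Y_t^p}
\max_{(t-n-1)^+\le r\le t-n}\frac{Y_r^p}{Y_{t-n}^p}.
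\]
\end{Proof}

The second lemma turns the maximum in the definition of $G$ into a sum.

\begin{lemma}\label{gain}
Assume $c=\Lambda(1)>0$.

\noindent$(a)$ We have $\eta(a+e^{cs})\le G(s,a,j)\le C(a+e^{cs})$, and there
is $z_*\in(0,1]$ such that $D_j(s)\subset[z_*e^{cs},\infty)$ for all $s\ge0$
and $j\in{\cal M}$.

\noindent$(b)$ There is a positive multiple $\kappa$ of $h_1$ such that
$\tilde G(s,a,j):=G(s,a,j)-a-\kappa(j)e^{cs}$ satisfies
\[
|\tilde G(s,a,j)|\le Ce^{-\delta s}(a+e^{cs}),\qquad s\ge0,\ a\ge1.
\]
For $s,a\ge2$, each derivative of $\tilde G$ in $(s,\log a)$ obeys a bound of
the same form.
\end{lemma}
\begin{Proof}
$(a)$ The first claim follows from $a\vee\E_j[Y_s]\le G\le a+\E_j[\hat Y_s]$,
\eqref{tilt} and Lemma~\ref{mom}. Stopping at a fixed time $t\le s$ gives
$V(s,a,j)\le Ce^{Ct}a+Ce^{c(s-t)}$. Fix $t$ with $Ce^{-ct}\le\eta/2$. For
$s\ge t$, the equality $V=G$ then forces $ae^{-cs}$ to be bounded below. For
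$s<t$ we have $ae^{-cs}\ge e^{-ct}$ in any case.

$(b)$ Under $\P^1$ the eigenvalue $\Lambda(-1)$ is replaced by $-c$, so that
$\E^1_j[R_t]\le Cae^{-ct}+C$ by Lemma~\ref{mom}. For a large $t_0$ this is a
geometric drift condition for the time-$t_0$ kernel of $(R,\beta)$, with
Lyapunov function $a$.

This kernel also dominates a fixed nonzero measure, uniformly over bounded $a$.
Indeed, with probability bounded below, $R_{t_0/2}$ lies in a given bounded set
and the chain is in state $1$ throughout $[t_0/2,t_0]$. During that time
$\log R$ is a reflected Brownian motion with drift, whose transition density is
continuous and positive.

By Harris' theorem \cite{hm}, these two conditions imply that
$\E^1_j[f(R_s,\beta_s)]$ converges exponentially fast to the stationary mean of
$f$ whenever $|f(a,i)|\le Ca$. Starting from $a=1$ we obtain
\[
e^{-cs}\E_j[\hat Y_s]=h_1(j)\,\E^1_j[R_s/h_1(\beta_s)]
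=\kappa(j)+O(e^{-\delta s}).
\]
Next, $G=a+\E_j[\hat Y_s]-\E_j[a\wedge\hat Y_s]$. Since $\Lambda(1/2)<c/2$,
Lemma~\ref{mom} gives
\[
\E_j[a\wedge\hat Y_s]\le\sqrt a\,\E_j[\hat Y_s^{1/2}]
\le Ce^{-\delta s}\sqrt{ae^{cs}}\le Ce^{-\delta s}(a+e^{cs}).
\]
Finally, $a$ and $\kappa e^{cs}$ both solve \eqref{pde}, hence so does
$\tilde G$. The bounds on its derivatives follow from the interior estimates
for parabolic systems with constant coefficients, cf.\ \cite{fr}, applied on
boxes of fixed size.
\end{Proof}

Let $\Gamma_t:=R_t+e^{c(s-t)}$, and note that $\Gamma_t\le\Gamma_0e^{O_t}$ when
$c>0$. Let $U_n$ be defined as in \eqref{U} with $\tau\le n$, so that
$U_n\downarrow U$, and let $\tau_n$ be the first entry time in the stopping set
of $U_n$.

\begin{lemma}\label{tail}
Under \eqref{A} we have, uniformly in $s,a,z,n$ and $t$,
\[
\E_j[\Gamma_t\1_{\{\tau^*>t\}}]\le Ce^{-\delta t}\Gamma_0,\qquad
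\E_j[(z/Y_t+e^{-ct})\1_{\{\tau_n>t\}}]\le Ce^{-\delta t}(z+1).
\]
\end{lemma}
\begin{Proof}
Since $R=1$ whenever $a\vee\hat Y$ increases, It\^o's formula gives, for
bounded $\tau$,
\begin{equation}\label{ito}
\E_j[h_{-1}(\beta_\tau)R_\tau]=ah_{-1}(j)
+\Lambda(-1)\E_j\int_0^\tau h_{-1}(\beta_t)R_tdt
+\E_j\int_0^\tau h_{-1}(\beta_t)\,d\log(a\vee\hat Y_t).
\end{equation}
As $\Lambda(-1)>0$, this yields
$\E_j\int_0^{\tau^*}R_tdt\le C\E_j[R_{\tau^*}]\le CV(s,a,j)$, and therefore
$\E_j\int_0^{\tau^*}\Gamma_tdt\le C_0\Gamma_0$ for some $C_0$.

Let $k(t):=\E_j[\Gamma_t\1_{\{\tau^*>t\}}]$. The Markov property at time $t$
gives $\int_t^\infty k(r)dr\le C_0k(t)$, whence
$\int_t^\infty k(r)dr\le C_0\Gamma_0e^{-t/C_0}$. The first bound follows
because $k(t)\le Ck(r)$ for $(t-1)^+\le r\le t$. The second one is proved in
the same way, since \eqref{ito} holds for $a/Y$ in place of $R$, without its
last term.
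\end{Proof}

We can now prove Theorem~\ref{t1}.

\smallskip\noindent$(i)$ Let $t=\varepsilon s$ with $0<\varepsilon\le1/3$. By
Lemma~\ref{tail}, restricting the infima which define $V(s,a,j)$ and
$e^{cs}U(ae^{-cs},j)$ to $\tau\le t$ changes each of them by at most
$Ce^{-\delta t}\Gamma_0$. For $u\le t$, Lemma~\ref{gain} gives
\[
\big|G(s-u,R_u,\beta_u)-a/Y_u-\kappa(\beta_u)e^{c(s-u)}\big|
\le Ce^{-\delta s}\Gamma_u+\hat Y_u/Y_u\le Ce^{-\delta s}\Gamma_0e^{O_t}.
\]
Hence the restricted infima differ by at most $Ce^{Ct-\delta s}\Gamma_0$, with
constants independent of $\varepsilon$. It remains to choose $\varepsilon$
small.

\smallskip\noindent$(ii)$ Write $h:=h_{-\theta}$. For $a\le z_*e^{cT}$ let
$\zeta:=\inf\{t:R_t\ge z_*e^{c(T-t)}\}$. By Lemma~\ref{gain} we have
$\zeta\le\tau^*$, so that $V(T,a,j)=\E_j[V(T-\zeta,R_\zeta,\beta_\zeta)]$.
Moreover, $R_\zeta=z_*e^{c(T-\zeta)}$. By \eqref{theta},
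\[
Y_\zeta^\theta e^{\gamma\zeta}e^{c(T-\zeta)}
=z_*^{-\theta}(a\vee\hat Y_\zeta)^\theta e^{\gamma T}.
\]
The change of measure \eqref{tilt} with $p=-\theta$ therefore yields
\begin{equation}\label{key}
e^{-\gamma T}V(T,a,j)=h(j)\,
\E_j^{-\theta}\big[(a\vee\hat Y_\zeta)^\theta\,\psi(T-\zeta,\beta_\zeta)\big],
\qquad\psi(s,i):=\frac{V(s,z_*e^{cs},i)}{z_*^\theta e^{cs}h(i)}.
\end{equation}
The function $\psi$ is bounded. By $(i)$ it converges as $s\to\infty$ to
$\psi(i):=z_*^{-\theta}U(z_*,i)/h(i)$. This limit is positive, because
$U(z,i)\ge zv(i)$ and the submartingale property of $h_{-1}(\beta)/Y$ gives
\begin{equation}\label{vlow}
v(i)\ge h_{-1}(i)/\max h_{-1}.
\end{equation}

We now work under $\P^{-\theta}$. From $\Lambda(-\theta)>0=\Lambda(0)$ we get
$\Lambda'(-\theta)<0$, so $Z_t\to-\infty$. Since $\Lambda(\theta)$ is replaced
by $-\gamma<0$, Lemma~\ref{mom} shows that $\hat Y_\infty^\theta$ is
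integrable.

Let $\iota(y)$ be the regime at the first time when $ct-Z_t$ reaches $y\ge0$.
By path continuity and the strong Markov property, $\iota$ is a Markov chain on
${\cal M}$. Its transition probabilities are positive, as $Q$ is irreducible
and $\sigma>0$. Hence $\E_i^{-\theta}[\psi(\iota(y))]$ converges as
$y\to\infty$ to a number $K>0$ which does not depend on $i$.

First take $a=ze^{cT}$ in \eqref{key}, with $z<z_*$ fixed. As soon as
$a\ge\hat Y_\infty$, the time $\zeta$ is the passage time of $ct-Z_t$ at level
$\log(z_*/z)$. By $(i)$ and dominated convergence,
\[
U(z,j)=z^\theta h(j)\,\E_j^{-\theta}\big[\psi\big(\iota(\log(z_*/z))\big)\big].
\]
Thus $K_j$ exists and equals $Kh(j)$.

Next let $a$ be fixed and $T\to\infty$. Then $\zeta\to\infty$, hence
$R_\zeta\to\infty$ and $T-\zeta\to\infty$ a.s. On the event
$\{\hat Y_\infty=\hat Y_n\}$ we have $\beta_\zeta=\iota(y_T)$ for large $T$,
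where $y_T:=cT+\log z_*-\log(a\vee\hat Y_n)$ is ${\cal F}_n$-measurable. By the
Markov property at time $n$,
\[
\lim_{T\to\infty}\E_j^{-\theta}\big[(a\vee\hat Y_n)^\theta\psi(\iota(y_T^+))\big]
=K\,\E_j^{-\theta}\big[(a\vee\hat Y_n)^\theta\big].
\]
In the limit, this expectation differs from the one in \eqref{key} by at most
\[
C\,\E_j^{-\theta}\big[(a\vee\hat Y_\infty)^\theta\1_{\{\hat Y_\infty>\hat Y_n\}}\big].
\]
Letting $n\to\infty$ completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{t2}}\label{s4}
Convergence of the value functions does not by itself determine the shape of
$D_j(s)$, because $W$ is small near the boundary. We will bound the error by a
quantity which becomes small together with the optimal waiting time.

Fix $j\in{\cal M}$. For $0<r\le1$ let
\[
\rho_r:=r\wedge T_1\wedge\inf\{t:|Z_t|\ge r\},\qquad\rho:=\rho_1,\qquad
\ell(\tau):=\E_j[\tau\wedge\rho].
\]
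Dynkin's formula for $t+Z_t^2+\1_{\{\beta_t\ne j\}}$ shows that every stopping
time $\tau$ satisfies
\begin{equation}\label{exit}
\P_j(\tau>\rho_r)\le C_r\E_j[\tau\wedge\rho_r],\qquad\mbox{and hence}\qquad
\ell(\tau)\le(1+C_r)\E_j[\tau\wedge\rho_r].
\end{equation}
For bounded $\tau$ define the affine function
\[
J_\tau(z):=z+\kappa(j)-\E_j[\Pi_\tau],\qquad
\Pi_t:=z/Y_t+\kappa(\beta_t)e^{-ct}.
\]
The functions $\omega(z,i):=z+\kappa(i)-U(z,i)$ are convex, continuous and
nonnegative, and $\omega(z,j)=\sup_\tau J_\tau(z)$. Our first lemma shows that
waiting has a definite cost inside $I_j$.

\begin{lemma}\label{margin}
If $\Delta_j>0$ then $I_j$ is a half-line, and if $\Delta_j<0$ then
$\omega(z,j)\ge\eta z-C$. In both cases, for any fixed closed interval $I$,
bounded or not, contained in the interior of $I_j$, we have
\[
J_\tau(z)\le-\eta z\,\ell(\tau)\qquad\mbox{for all $z\in I$ and all bounded $\tau$.}
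\]
\end{lemma}
\begin{Proof}
Let $z_t:=ze^{ct}/Y_t$. The process $M_t:=e^{-ct}U(z_t,\beta_t)\le\Pi_t$ is a
submartingale, being the limit of the submartingales
$e^{-ct}U_{n-t}(z_t,\beta_t)$. Set
\[
f_j(z):=(\sigma^2(j)-\mu(j))z-\mu(j)\kappa(j)-\sum_{i\ne j}q_{j,i}\,\omega(z,i).
\]
This function is concave. Since $Q\kappa=(c-\mu)\kappa$ and
$\omega(0,i)=\kappa(i)$, we have $f_j(0)=-(c-q_{j,j})\kappa(j)<0$. Since
$0\le U(z,i)-zv(i)\le\max\kappa$, we also have $|f_j(z)-\Delta_jz|\le C$.

For bounded $\tau\le T_1$, Dynkin's formula and compensation of the first jump
give
\begin{equation}\label{comp}
\E_j\big[\Pi_\tau\1_{\{\tau<T_1\}}+M_\tau\1_{\{\tau=T_1\}}\big]
=z+\kappa(j)+\E_j\int_0^\tau e^{-ct}f_j(z_t)dt.
\end{equation}
For any bounded $\tau$, the left hand side evaluated at $\tau\wedge T_1$ lies
between $M_0$ and $\E_j[\Pi_\tau]$. Therefore
\begin{equation}\label{sand}
J_\tau(z)\le-\E_j\int_0^{\tau\wedge T_1}e^{-ct}f_j(z_t)dt\le\omega(z,j).
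\end{equation}
If $\Delta_j<0$, taking $\tau=1$ gives $\omega(z,j)\ge\eta z-C$. If
$\Delta_j>0$, the bound $\E_j\int_0^\tau e^{-ct}dt\le C\ell(\tau)$, which
follows from \eqref{exit}, gives
\begin{equation}\label{far}
J_\tau(z)\le(C-\eta z)\ell(\tau),
\end{equation}
so that $I_j$ is a half-line.

Taking $\tau=t\to0$ in \eqref{sand} shows that $f_j\ge0$ on $I_j$. Suppose that
$f_j$ vanishes at an interior point $z$ of $I_j$. By concavity, $f_j\le0$
everywhere. As $f_j<0$ near $0$, \eqref{sand} with $\tau=1$ then gives
$\omega(z,j)>0$, a contradiction. So $f_j>0$ on the interior of $I_j$.

Fix an interior point $z$, and choose $r$ so small that $z_t$ remains in a
compact subset of the interior up to time $\rho_r$. Then $\Pi=M$ at time
$\tau\wedge\rho_r$ unless the chain has jumped, and \eqref{comp} yields
\[
\E_j[\Pi_\tau]\ge\E_j[M_{\tau\wedge\rho_r}]
\ge z+\kappa(j)+\eta\,\E_j[\tau\wedge\rho_r].
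\]
By \eqref{exit} the claim holds at $z$. Since $J_\tau$ is affine, the claim
extends to $I$ from its endpoints, using \eqref{far} when $I$ is unbounded.
\end{Proof}

\begin{lemma}\label{lip}
The functions $\log G$ and $\log V$ are Lipschitz in $(s,\log a)$ on
$\{s\ge1,\ a\ge1\}$.
\end{lemma}
\begin{Proof}
The claim in $\log a$ is clear from the definitions. For $s\in[1,2]$, rescaling
time gives
\[
V(s,a,j)=\inf_{\tau\le1}\E_j\Big[s^{N}e^{(s-1)\int_0^1q_{\beta_t,\beta_t}dt}\,
\frac{a\vee\hat Y_1^{(s)}}{Y^{(s)}_\tau}\Big],
\]
where $N$ is the number of jumps of $\beta$ on $[0,1]$ and
\[
\log Y^{(s)}_t:=s\int_0^t(\mu-\sigma^2/2)(\beta_r)dr+\sqrt s\int_0^t\sigma(\beta_r)dB_r.
\]
The Lipschitz constant in $s$ of the integrand is at most $a$ times an
integrable random variable which does not depend on $\tau$. The case $\tau=0$
gives $G$, and $G\ge V\ge\eta a$ for $s\le2$. This proves the claim on $[1,2]$.

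For $s\ge1$ and $\varepsilon\in[0,1]$ we have
\begin{align*}
G(s+\varepsilon,a,j)&=\E_j[Y_{s-1}G(1+\varepsilon,R_{s-1},\beta_{s-1})],\\
V(s+\varepsilon,a,j)&=\inf_{\tau\le s-1}\E_j\big[
G(s+\varepsilon-\tau,R_\tau,\beta_\tau)\1_{\{\tau<s-1\}}
+V(1+\varepsilon,R_\tau,\beta_\tau)\1_{\{\tau=s-1\}}\big].
\end{align*}
Comparing with $\varepsilon=0$, first for $G$ and then for $V$, we see that
each function changes by a factor between $e^{-C\varepsilon}$ and
$e^{C\varepsilon}$.
\end{Proof}

We now pass to the moving frame, and set $w(s,z):=e^{-cs}W(s,ze^{cs},j)$.

\begin{lemma}\label{lin}
Fix $L>1$. For all large $s$ and all $z\ge1/L$ there are a bounded stopping
time $\tau$ and a function ${\cal E}$ on the box
$\{(s',z'):|s'-s|\le1,\ 1/L\le z'/z\le L\}$ such that
\[
w(s',z')\ge J_\tau(z')+{\cal E}(s',z'),\quad\mbox{with equality at }(s,z),
\qquad\|{\cal E}\|\le Ce^{-\delta s}z\,\ell(\tau).
\]
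Here $\|\cdot\|$ is the sum of the supremum norm and of the Lipschitz constant
in $(s',\log z')$.
\end{lemma}
\begin{Proof}
Let $a:=ze^{cs}$, $a':=z'e^{cs'}$ and $R'_u:=(a'\vee\hat Y_u)/Y_u$. The
quantities $a'$, $a$ and $\Gamma_0$ are comparable. Let $\tau^*$ be the optimal
time at $(s,a,j)$. Put $t:=\varepsilon s>1$, where $\varepsilon\le1/3$ is
chosen below, and $\tau:=\tau^*\wedge t$. Define the random functions of
$(s',z')$
\[
\phi_u:=G(s'-u,R'_u,\beta_u)-a'/Y_u-\kappa(\beta_u)e^{c(s'-u)},\qquad
\chi:=W(s'-t,R'_t,\beta_t).
\]
Since $V(s'-u,R'_u,\beta_u)$ is a submartingale and $V\le G$,
\[
W(s',a',j)\ge e^{cs'}J_\tau(z')+\E_j[\phi_0-\phi_{\tau\wedge\rho}]
+\E_j[(\phi_\rho-\phi_\tau)\1_{\{\tau>\rho\}}]+\E_j[\chi\1_{\{\tau^*>t\}}],
\]
with equality at $(s,z)$. It suffices to bound the norm of each of the three
expectations by $Ce^{-\delta s}a\,\ell(\tau)$.

For $u\le\rho$ we have $\phi_u=\tilde G(s'-u,a'/Y_u,\beta_u)$. The bound for
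the first expectation follows from Dynkin's formula and the derivative bounds
in Lemma~\ref{gain}.

For all $u\le t$, Lemma~\ref{lip} gives $\|\phi_u\|\le C\Gamma_u$ and
$\|\chi\|\le C\Gamma_t$. If $2\hat Y_u\le a'$ throughout the box, then again
$\phi_u=\tilde G(s'-u,a'/Y_u,\beta_u)$, and Lemma~\ref{gain} gives
$\|\phi_u\|\le Ce^{-\delta s}\Gamma_u$. As $a\ge e^{cs}/L$, in all cases
\[
\|\phi_u\|\le C\Gamma_u\big(e^{-\delta s}+\hat Y_u/a\big)
\le Ce^{-\delta s}a\,e^{2O_t}.
\]
Conditioning on ${\cal F}_\rho$ and using Lemma~\ref{mom}, we bound the norm of
the second expectation by $Ce^{Ct-\delta s}a\,\P_j(\tau>\rho)$. We fix
$\varepsilon$ so that $Ct\le\delta s/2$, and apply \eqref{exit}.

Finally, the strong Markov property at $\rho\le1$ and Lemma~\ref{tail} give
\[
\E_j[\Gamma_t\1_{\{\tau^*>t\}}]
\le Ce^{-\delta t}\,\E_j[\Gamma_\rho\1_{\{\tau>\rho\}}]
\le Ce^{-\delta t}a\,\ell(\tau),
\]
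which bounds the third expectation.
\end{Proof}

We turn to Theorem~\ref{t2}. The claims on $I_j$ follow from
Lemma~\ref{margin}. If $j$ maximizes $h_{-1}$, then \eqref{vlow} gives
\[
\Delta_j\ge\sigma^2(j)-\mu(j)+(Qh_{-1})(j)/h_{-1}(j)=\Lambda(-1)>0.
\]
In Steps 1 to 3 we assume that $\Delta_j\ne0$ and that $I_j$ is not a point.

\smallskip\noindent\emph{Step 1.} By continuity and Lemma~\ref{margin}, we have
$\omega(z,j)\ge\eta(1+z)$ outside any fixed neighborhood of $I_j$. On the other
hand, $|w(s,z)-\omega(z,j)|\le Ce^{-\delta s}(1+z)$ by Theorem~\ref{t1}. So for
large $s$ we have $w(s,\cdot)>0$ outside that neighborhood. This settles the
case $I_j=\emptyset$.

\smallskip\noindent\emph{Step 2.} On a fixed closed interval $I$ in the
interior of $I_j$, Lemmas~\ref{margin} and \ref{lin} give
$w(s,z)\le(Ce^{-\delta s}-\eta)z\,\ell(\tau)$. Hence $w(s,\cdot)=0$ on $I$ for
large $s$.

\smallskip\noindent\emph{Step 3.} Fix an interior point $\bar z$ of $I_j$. Let
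$s$ be large, and let $z\in[A_j^-/2,\bar z)$ satisfy $w(s,z)>0$. Take $\tau$
from Lemma~\ref{lin}, with $L$ fixed large enough. Then
\[
J_\tau(z)\ge-Ce^{-\delta s}\ell(\tau),\qquad J_\tau(\bar z)\le-\eta\,\ell(\tau).
\]
The slope of the affine function $J_\tau$ is therefore at most
$-\eta\,\ell(\tau)$, with a smaller $\eta$. Using Lemma~\ref{lin} again, we
obtain
\begin{equation}\label{cone}
w(s',z')-w(s,z)\ge\big(\eta(z-z')-Ce^{-\delta s}|s'-s|\big)\ell(\tau),
\qquad A_j^-/4\le z'\le z,\quad|s'-s|\le1.
\end{equation}
With $s'=s$, this and Step 1 show that the zero set of $w(s,\cdot)$ below
$\bar z$ is an interval $[z^-(s),\bar z]$. By Steps 1 and 2,
$z^-(s)\to A_j^-$. Letting $z\uparrow z^-(s)$ in \eqref{cone} gives
\[
z^-(s')\ge z^-(s)-Ce^{-\delta s}|s'-s|.
\]
Exchanging $s$ and $s'$, we see that $z^-$ is Lipschitz with derivative
$O(e^{-\delta s})$. By integration, $z^-(s)=A_j^-+O(e^{-\delta s})$.

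If $I_j$ is a half-line, then $w(s,\cdot)=0$ on $[\bar z,\infty)$ by Step 2. If
$I_j$ is bounded, we repeat the argument with $z\in(\bar z,2A_j^+]$ and
$z\le z'\le4A_j^+$. The slope is now at least $\eta\,\ell(\tau)$, and we obtain
an upper endpoint $z^+(s)\to A_j^+$ with the same properties. Setting
$b_j^\pm(s):=z^\pm(s)e^{cs}$ proves $(i)$, $(ii)$ and $(iii)$.

\smallskip\noindent\emph{Step 4.} Adding $\lambda$ to all drifts replaces $c$
by $c+\lambda$ and leaves $h_1$ unchanged. Multiplying $\kappa$ by a constant
only dilates $I_j$, so we may keep $\kappa$ fixed. The cost $\Pi_\tau$ is then
replaced by $e^{-\lambda\tau}\Pi_\tau$. In particular $v$ is nonincreasing and
$\Delta_j$ is strictly decreasing in $\lambda$, so $\Delta_j$ vanishes at most
once.

It remains to show that if $z$ belongs to $I_j$ for the model shifted by some
$\lambda>0$, then $z$ is interior to $I_j$ for the unshifted model. This
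implies that $I_j$ is a point for at most one shift. Applying \eqref{ito} to
$1/Y$ from time $t$ onward gives
\[
\E_j\Big[\Big(\frac1{Y_t}+\int_t^\tau\frac{du}{Y_u}\Big)\1_{\{\tau>t\}}\Big]
\le C\,\E_j\Big[\frac1{Y_\tau}\1_{\{\tau>t\}}\Big].
\]
Integrating the first term over $t\in[0,1]$ and taking $t=1$ in the second, we
get
\[
|\E_j[1/Y_\tau]-1|\le C\,\E_j\int_0^\tau\frac{dt}{Y_t}
\le C\,\E_j[(\tau\wedge1)/Y_\tau].
\]
By assumption, $J_\tau(z)\le-\E_j[(1-e^{-\lambda\tau})\Pi_\tau]
\le-\eta\,\E_j[(\tau\wedge1)/Y_\tau]$ for all bounded $\tau$. Hence
\[
J_\tau(z')\le(C|z'-z|-\eta)\,\E_j[(\tau\wedge1)/Y_\tau]\le0
\]
for $z'$ near $z$, which proves $(iv)$.\hfill$\square$

\section{Proof of Theorem~\ref{t3}}\label{s5}
In this section $c=\Lambda(1)$ has any sign, and constants may depend on $a$.
Let $\nu:=\Lambda'(0)$. Strict convexity gives $-\Lambda(-1)<\nu<c$.

\smallskip\noindent$(i)$ By the law of large numbers,
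\begin{equation}\label{lln}
\max_{t\le T}|\log R_t-\nu^-t|=o(T)\qquad\mbox{a.s.}
\end{equation}
If $c\le0$ then $\nu<0$, and $\E_j[R_{\tau^*}]\le G(T,a,j)\le C(1+T)$ by
Lemma~\ref{mom}. Thus $T^{-1}\log R_{\tau^*}\to0$ in probability, and so does
$\tau^*/T$ by \eqref{lln}.

If $c>0$, Lemma~\ref{gain} gives $\log R_{\tau^*}\ge c(T-\tau^*)-C$. By
\eqref{lln} we get $\liminf\tau^*/T\ge\varphi:=c/(c+\nu^-)$, which suffices if
$\nu\ge0$. If $\nu<0$ then \eqref{A} holds, and by Theorem~\ref{t2} some regime
$i$ has $D_i(s)\supset[Ce^{cs},\infty)$ for large $s$. Let $\varepsilon>0$ be
small. By \eqref{lln}, $R_te^{-c(T-t)}\to\infty$ uniformly in
$t\in[(\varphi+\varepsilon)T,(\varphi+2\varepsilon)T]$. The chain visits $i$
during this interval with probability tending to one. Hence
$\P_j(\tau^*\le(\varphi+2\varepsilon)T)\to1$.

\smallskip\noindent$(ii)$ and $(iii)$. Let $V^\circ\ge V\ge1$ denote the cost
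of $\tau^\circ$. It is locally bounded in $T$, so we may take $T$ large. If
$c\le0$ then $V^\circ=G(T,a,j)$. If $c>0$ then
$R_{\tau^\circ}=e^{c(T-\tau^\circ)}$, and $V^\circ\le C\E_j[R_{\tau^\circ}]$ by
Lemma~\ref{gain}. We distinguish five cases.

\smallskip\noindent(a) If $c<0$, then $V^\circ$ is bounded by Lemma~\ref{mom}.

\smallskip\noindent(b) If $c=0$, then $V^\circ\le CT$ by Lemma~\ref{mom}.
Applying \eqref{tilt} with $p=1$ at the passage time of $Z$ at level $y\ge0$
gives $e^y\P_i(\hat Y_s\ge e^y)\ge\eta\,\P^1_i(Z_s\ge y)$. Integrating over $y$
and using $\Lambda'(1)>0$, we find $\E_i[\hat Y_s]\ge\eta s$ for large $s$.
Therefore, by $(i)$,
\[
V\ge\P_j(\tau^*\le T/2)\min_i\E_i[\hat Y_{T/2}]\ge\eta T.
\]

\noindent(c) Under \eqref{A}, the change of measure leading to \eqref{key},
with $1$ in place of $z_*$, gives $\E_j[R_{\tau^\circ}]\le Ce^{\gamma T}$. We
conclude by Theorem~\ref{t1}.

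\smallskip\noindent(d) If $\Lambda(-1)=0$, then \eqref{ito} shows that
$\E_j[R_\tau]$ is comparable to $1+\E_j[\log\hat Y_\tau]$, uniformly over
bounded $\tau$. This gives $V^\circ\le CT$. Here $\nu>0$ and $\tau^*/T\to1$, so
Fatou's lemma gives $V\ge\E_j[R_{\tau^*}]\ge\eta T$.

\smallskip\noindent(e) If $\Lambda(-1)<0$, choose $p>1$ with $\Lambda(-p)<0$.
By Lemma~\ref{mom}, $\E_j[\max_{t\le r\le t+1}R_r^p]$ is bounded in $t$. Hence
$\P_j(n\le T-\tau^\circ<n+1)\le Ce^{-pcn}$, and $V^\circ$ is bounded. Moreover,
for large $s$ and all $a'\ge1$, holding until maturity gives
\[
V(s,a',i)\le C(a'e^{\Lambda(-1)s}+1)<\eta(a'+e^{cs})\le G(s,a',i),
\]
so that $D_i(s)=\emptyset$.\hfill$\square$

\section{Proof of Theorem~\ref{t4}}\label{s6}
Call a model \eqref{model} \emph{bearish} if its volatility is the constant
$\sigma$ and all its drifts are nonpositive. Its chain need not be irreducible.

\begin{lemma}\label{dense}
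Let $S\subset(0,\infty)\times[1,\infty)$ be compact. The functions
$G(\cdot,i)$, taken over all bearish models and all their regimes, span a dense
subspace of $C(S)$.
\end{lemma}
\begin{Proof}
Start with a drift $\mu\le0$, and switch at rate $\lambda>0$ to an absorbing
regime with drift $-k$. A geometric Brownian motion with drift $-k$ has
$\E[\hat Y_\infty]=1+\sigma^2/(2k)$. Letting $k\to\infty$, we see that the
closed span contains the function $a$ and the functions
\[
a+\int_0^s\int_{\log a}^\infty
e^{y-\lambda r}\,e^{\nu y/\sigma^2-\nu^2r/(2\sigma^2)}\,p(r,y)\,dy\,dr.
\]
Here $\nu:=\mu-\sigma^2/2$, and $p(\cdot,y)>0$ is the density of the passage
time of $\sigma B$ at level $y$.

Let $\pi$ be a signed measure on $S$ which annihilates the span, and set
$P(r,y):=\pi(\{s\ge r,\ \log a\le y\})$. By Fubini's theorem, the Laplace
transform of the integrable function $pP$ on $(0,\infty)^2$ vanishes on an open
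set. Hence $P=0$ a.e. By one-sided continuity $P=0$ for all $r>0$ and $y\ge0$,
so $\pi=0$. The Hahn--Banach theorem concludes the proof.
\end{Proof}

We now prove Theorem~\ref{t4}. A disjoint union of bearish models is bearish.
By Lemma~\ref{dense} there is thus a bearish model with state space ${\cal B}$
and functions $G_i=G(\cdot,i)$, together with probability weights $p_i$ and
signs $\epsilon_i=\pm1$, such that
\[
\Phi:=\sum_{i\in{\cal B}}\epsilon_ip_iG_i
\]
is positive on $S_0$ and negative on $S_1$. Fix $L>0$ such that
$L\Phi+2\sigma^2a<0$ on $S_1$. For large $N$ we add the following regimes, all
with volatility $\sigma$:
\begin{itemize}
\item for each $i\in{\cal B}$, a regime $i'$ with drift $(1-\epsilon_i)L\ge0$,
which jumps to $i$ at rate $N$;
\item a regime $j$ with drift $-L$, which jumps to $i'$ at rate $Np_i$;
\item an absorbing regime with drift $\sigma^2/2$.
\end{itemize}
We then add $N^{-2}$ to every off-diagonal rate. The resulting model is
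irreducible. A Perron eigenvalue dominates all diagonal entries, so the last
regime ensures that $\Lambda(\pm1)\ge\sigma^2/2-O(N^{-2})$, and \eqref{A}
holds.

In what follows $s$ ranges over a fixed bounded interval, constants do not
depend on $N$, and $o(1)$ is locally uniform on $\{s>0,\ a\ge1\}$ as
$N\to\infty$. Conditionally on the chain, $R_t$ has mean at most $Ca$.
Similarly, $G$, $|H|$ and $W$ are at most $Ca$.

Since $H\ge0$ on ${\cal B}$, and the chain leaves ${\cal B}$ before maturity
with probability $O(N^{-2})$, \eqref{dynkin} gives $W(s,a,i)\le CaN^{-2}$ for
$i\in{\cal B}$. As the volatility is constant, delaying the chain by a time $u$
changes $Z$ uniformly by at most $Cu$. Hence
\[
G(\cdot,i')=G_i+o(1),\qquad G(\cdot,j)=\sum_{i\in{\cal B}}p_iG_i+o(1).
\]
We apply \eqref{eff} in regime $i'$, where $T_1$ is exponential with rate
$N+O(N^{-2})$. Using $0\le\partial_aG\le1$, we obtain $NW(\cdot,i')\le Ca$ and
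\[
(1-\epsilon_i)LG_i-\sigma^2a-o(1)\le NW(\cdot,i')\le(1-\epsilon_i)LG_i+o(1).
\]
Consequently $|F_j|\le Ca$, and
\[
L\Phi-o(1)\le F_j\le L\Phi+2\sigma^2a+o(1).
\]
For large $N$ we thus have $F_j\ge\eta$ on a fixed neighborhood of $S_0$, and
$F_j\le-\eta$ on a fixed neighborhood of $S_1$. Choose $r$ so that
$(s-t,R_t)$, started in $S_0$ or $S_1$, stays in the corresponding neighborhood
up to the time $\rho_r$ of Section~\ref{s4}. On $S_1$, taking $\tau=\rho_r$ in
\eqref{eff} gives $W(s,a,j)>0$.

Now start in $S_0$, and let $\tau\le s\wedge T_1$. Dynkin's formula for
$t+Z_t^2$ gives $\P_j(\tau>\rho_r)\le C\E_j[\tau\wedge\rho_r]$, with $C$
independent of $N$ because $\rho_r<T_1$ on $\{\tau>\rho_r\}$. After $\rho_r$
the chain leaves $j$ at rate at least $N$. Therefore
\[
\E_j\int_0^\tau F_j(s-t,R_t)dt
\ge\eta\,\E_j[\tau\wedge\rho_r]-\frac CN\,\P_j(\tau>\rho_r)\ge0
\]
for large $N$. By \eqref{eff}, $W(s,a,j)=0$ on $S_0$.\hfill$\square$

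\section{Examples}\label{ex}
\noindent$(i)$ One regime.

\noindent Let $m=1$ and $0<\mu<\sigma^2$. Then \eqref{theta} reads
$\theta(1+\theta)=2\mu/\sigma^2$. Under $\P^1$ the stationary law of $\log R$
is exponential with parameter $1+2\mu/\sigma^2$, so that
$\kappa=1+\sigma^2/(2\mu)$. By \eqref{tilt},
\[
U(z)=z^\theta\inf_\tau\E^{-\theta}\big[(z_\tau+\kappa)z_\tau^{-\theta}\big],
\qquad z_t=ze^{\mu t}/Y_t.
\]
The function $(z+\kappa)z^{-\theta}$ has its unique minimum at
\[
A=\frac{\theta\kappa}{1-\theta}=\frac{1+\theta+\theta^2}{1-\theta^2}.
\]
Stopping at the passage time at $A$, truncated at $n\to\infty$, gives
$U(z)=A^{1-\theta}z^\theta/\theta$ for $z\le A$, and $I_1=[A,\infty)$. Under
$\P^{-\theta}$, $\log\hat Y_\infty$ is exponential with parameter
$1+\theta-\theta^2$. Hence the boundary and the value in the problem of
\cite{dp} satisfy
\[
b^-(s)=Ae^{\mu s}\big(1+O(e^{-\delta s})\big),\qquad
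V(T,1)\sim\frac{1+\theta-\theta^2}{\theta(1-\theta^2)}\,
A^{1-\theta}\,e^{(1-\theta)\mu T}.
\]
In addition, $\tau^*/T\to\min(1,2\mu/\sigma^2)$ in probability. The value
$\mu=\sigma^2/2$, which separates selling from holding for the reciprocal ratio
\cite{dp}, thus also appears in \eqref{pb}.

\medskip\noindent$(ii)$ A regime with two boundaries.

\noindent Consider the cycle $1\to2\to3\to1$ with rates $10,1,1$, and let
\[
\mu=(-4,\,2,\,14),\qquad\sigma^2=(1-\varepsilon,\,1,\,16),\qquad0<\varepsilon<1/2.
\]
The third diagonal entries give $c\ge13$ and $\Lambda(-1)\ge1$, so \eqref{A}
holds. Neither $c$ nor $h_1$ depends on $\varepsilon$. After a dilation of $z$
the same is true of $\kappa$ and of the constants below.

We have $\Delta_3\ge1$ and $f_3(z)\ge z-C$. So $I_3$ is a half-line, $v(3)=1$,
and $\omega(z,3)\le C/z$ by \eqref{far}. Next, $\Delta_2=-1$ and
$f_2(z)=-z-2\kappa(2)-\omega(z,3)<0$, so $I_2$ is empty. Moreover $v(2)=1/2$,
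and \eqref{sand} gives
\[
\omega(z,2)\le\frac z2+\frac{2\kappa(2)}{1+c}+\frac Cz.
\]
Since $\kappa(1)=10\kappa(2)/(14+c)$, we find $\Delta_1=-\varepsilon$ and
\[
f_1(z)\ge-\varepsilon z+\frac{20(c-12)\kappa(2)}{(14+c)(1+c)}-\frac Cz.
\]
As $\E_1\int_0^{T_1}(Y_t+1/Y_t)dt\le C$, relations \eqref{sand} and
\eqref{exit} yield $J_\tau(z)\le(C\varepsilon z-\eta+C/z)\ell(\tau)$ in regime
$1$. For small $\varepsilon$, the interval $I_1$ is therefore bounded with
nonempty interior. By Theorem~\ref{t2}, for all large $s$ the set $D_1(s)$ is a
bounded interval, $D_2(s)$ is empty and $D_3(s)$ is a half-line.

\medskip\noindent$(iii)$ The two-state example of \cite{lp2}.

\noindent The parameters stated there are $\mu=(0.2,-0.2)$, $\sigma=(0.5,0.3)$,
$q_{1,2}=2.5$, $q_{2,1}=2$ and $T=0.5$. The matrix $Q+{\rm diag}(\mu)$ has
trace $-4.5$ and determinant $0.06$. So $\Lambda(1)<0$, and the value stays
bounded as the horizon grows.

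Although Theorem~\ref{t4} confirms that stopping sets need not be monotone in
time, they are monotone in this example. Indeed, for $s\le1/2$ we have
$\E_1[\hat Y_s]\le e^{0.1}\E[e^{|B_1|/\sqrt8}]<1.51$, and hence
\[
-H(s,a,1)\le0.2\,(G-a\partial_aG)\le0.2\,\E_1[\hat Y_s]\le0.302,
\qquad-H(s,a,2)\le-0.2.
\]
By \eqref{dynkin} the functions $u_i(s):=\sup_aW(s,a,i)$ are bounded on
$[0,1/2]$. Since $0.302\,(1-e^{-1.25})/2.5<0.1$, \eqref{eff} gives
\[
u_1(s)\le0.1+2.5\int_0^su_2(r)dr,\qquad u_2(s)\le\int_0^s(2u_1(r)-0.2)^+dr.
\]
Gronwall's lemma yields $u_2=0$, that is, one always sells at once in regime
$2$. Then $F_1=H(\cdot,1)$ is nonincreasing in $s$, so $W(s,a,1)$ is
nondecreasing in $s$, and $D_1(s)$ can only grow as maturity approaches. For
these parameters, the non-monotone and crossing boundaries in Figures~3 and 4
of \cite{lp2} are therefore not features of the exact solution.

\footnotesize
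\begin{thebibliography}{99}
\bibitem{asm} S.~Asmussen. \emph{Applied Probability and Queues}. Second
edition, Springer, 2003.
\bibitem{bl} M.~Beibel and H.R.~Lerche. A new look at optimal stopping problems
related to mathematical finance. \emph{Statist. Sinica}, 7:93--108, 1997.
\bibitem{ds} T.~De Angelis and G.~Stabile. On Lipschitz continuous optimal
stopping boundaries. \emph{SIAM J. Control Optim.}, 57:402--436, 2019.
\bibitem{dp0} J.~du Toit and G.~Peskir. The trap of complacency in predicting
the maximum. \emph{Ann. Probab.}, 35:340--365, 2007.
\bibitem{dp} J.~du Toit and G.~Peskir. Selling a stock at the ultimate maximum.
\emph{Ann. Appl. Probab.}, 19:983--1014, 2009.
\bibitem{fr} A.~Friedman. \emph{Partial Differential Equations of Parabolic
Type}. Prentice-Hall, 1964.
\bibitem{gps} S.E.~Graversen, G.~Peskir and A.N.~Shiryaev. Stopping Brownian
motion without anticipation as close as possible to its ultimate maximum.
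\emph{Theory Probab. Appl.}, 45:41--50, 2001.
\bibitem{hm} M.~Hairer and J.C.~Mattingly. Yet another look at Harris' ergodic
theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random
Fields and Applications VI}, pages 109--117. Birkh\"auser, 2011.
\bibitem{lp1} Y.~Liu and N.~Privault. Selling at the ultimate maximum in a
regime-switching model. arXiv:1508.06770.
\bibitem{lp2} Y.~Liu and N.~Privault. A recursive algorithm for selling at the
ultimate maximum in regime-switching models. arXiv:1702.02232.
\bibitem{mpm} A.~Mijatovi\'c, M.R.~Pistorius and D.~Mata. Optimal time to sell
a stock in the presence of gap, default and volatility risks. arXiv:2612.16306.
\bibitem{ps} G.~Peskir and A.N.~Shiryaev. \emph{Optimal Stopping and
Free-Boundary Problems}. Birkh\"auser, 2006.
\bibitem{sxz} A.N.~Shiryaev, Z.~Xu and X.Y.~Zhou. Thou shalt buy and hold.
\emph{Quant. Finance}, 8:765--776, 2008.
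\end{thebibliography}

\end{document}
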